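# Short proofs of the communication lower bounds for learning in games

Claude

*Autonomous unpublished manuscript*

## Abstract

When each player knows only her own payoffs, solving a game requires communication, and this limits how fast the players can learn. Conitzer and Sandholm (2004) determined the communication complexity of pure-strategy Nash equilibrium, iterated strict dominance, iterated weak dominance, and backwards induction. We give a short, self-contained proof of their entire characterization.

The difficult part is the $\Omega(n\log n)$ lower bound for iterated weak dominance, whose original proof reconstructs the order in which strategies must be eliminated. We replace the hard games with new ones in which any disagreement between the players' inputs produces three strategies that protect one another forever. The bound keeps its full strength: it holds for nondeterministic protocols, for payoffs in $\{0,1\}$, with or without dominance by mixed strategies, and under the promise that solvability does not depend on the elimination path.

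## 1. Background

Players who learn by watching each other's actions are carrying out a communication protocol. Conitzer and Sandholm (2004) used this observation to bound learning time from below, and obtained tight communication bounds for four solution concepts. Later research applied the same approach to games with many players (Hart & Mansour, 2007) and to approximate Nash equilibria (Babichenko & Rubinstein, 2016; Göös & Rubinstein, 2018). We know of no later proof of the communication bounds for iterated dominance.

A separate line of research concerns the *computational* complexity of iterated dominance (Gilboa et al., 1993; Conitzer & Sandholm, 2005; Pauly, 2009). The last of these is the closest to our arguments. Pauly views strict dominance with payoffs in $\{0,1\}$ as the repeated deletion of sinks from a directed graph, under which cycles survive (his Theorem 5.2). His simulation of circuits by weak dominance (his Theorem 6.8) uses one special row to eliminate other rows, together with companion columns that survive as long as their rows do. Both devices also appear below.

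## 2. Our approach

We prove the following result. Its terms are defined in Sections 3–5.

**Main Theorem (Conitzer & Sandholm, 2004)** *For two-player $n\times n$ games (in the last line, game trees with $n$ nodes), the communication complexities are as follows.*

| Question | Complexity |
|---|---|
| Is there a pure-strategy Nash equilibrium? | $\Theta(n^2)$ |
| The same, when one player's best responses are unique | $\Theta(n\log n)$ |
| Does iterated strict dominance solve the game? | $\Theta(n\log n)$ |
| Does iterated weak dominance solve it, given that the path does not affect the answer? | $\Theta(n\log n)$ |
| Does backwards induction select the leftmost action at the root? | $\Theta(n)$ |

*The upper bounds are deterministic, and the lower bounds hold even nondeterministically (for the answer "no" in the first two lines, and "yes" in the others). The first four lower bounds need only payoffs in $\{0,1\}$, and the last needs only depth 2. The dominance results hold whether dominating strategies must be pure or may be mixed. For weak dominance without the promise, the nondeterministic complexity is also $\Theta(n\log n)$.*

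Our main contribution is the proof of the weak dominance lower bound, Theorem 10. As in the original, each player's payoffs encode a permutation, and the game is solvable exactly when the two permutations agree. The original proof analyzes whole elimination sequences. For equal permutations, it follows the progress of an arbitrary sequence. For the converse, it shows that a successful sequence must alternate between the players along a chain of best responses, then that this chain must visit the columns in a prescribed order, and finally that this forces the permutations to agree.

We let a row be protected by *all* columns of lower rank. A disagreement then shows up at a single row, because of the following fact:

> (∗) If $\pi\ne\sigma$ are permutations of $\{1,\dots,m\}$, then $\sigma(i)<\pi(i)$ for some $i$.

(Otherwise $\sum_i\sigma(i)>\sum_i\pi(i)$.) Unsolvability is checked on one row and two columns. Solvability is checked by looking only at the game left when elimination stops. Neither check involves the order of the eliminations. From the original construction we keep three ingredients: a pair of mutual unique best responses, duplicate columns that cannot eliminate each other, and padding by dummy strategies.

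The other parts already had short proofs, or none in print, and we claim less for them. The protocols are essentially those of Conitzer and Sandholm. Theorems 3, 5 and 7 use their games, but we dispense with the probability estimate in Theorem 3, and with path-independence and the analysis of the first disagreement in Theorem 7. They state Theorem 12 without proof, and we supply one. Our theorem numbers match theirs.

The consequence for learning is unchanged. A round of an $n\times n$ game can be simulated with $2\lceil\log n\rceil$ bits. So if a question requires $\Omega(g(n))$ bits, then deterministic learners who observe only actions and their own payoffs need $\Omega(g(n)/\log n)$ rounds, in the worst case, before either knows the answer.

## 3. Communication complexity

We use the two-party model (Yao, 1979; Kushilevitz & Nisan, 1997). One party knows $x$, the other knows $y$, and they want the value $f(x,y)\in\{0,1\}$. The function $f$ may be defined on only some pairs, in which case a protocol need only be correct on those. Logarithms are base 2.

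**Definition 1** *$D(f)$ is the least worst-case number of bits exchanged by a deterministic protocol for $f$. $N^z(f)$ is the corresponding number for protocols in which the parties may guess, and in which some guesses lead to output $z$ if and only if $f(x,y)=z$.*

In particular, $N^z(f)\le D(f)$.

**Definition 2** *Pairs $(x_1,y_1),\dots,(x_t,y_t)$ on which $f$ equals $z$ form a* fooling set *for $z$ if, whenever $k\ne l$, the function $f$ is defined and equals $1-z$ on at least one of $(x_k,y_l)$ and $(x_l,y_k)$.*

**Theorem 1 (Known)** *A fooling set for $z$ with $t$ members implies $N^z(f)\ge\log t$.*

**Proof:** For each member, choose a transcript with output $z$. If members $k\neq l$ shared a transcript, each party could produce her part of it from either of her two inputs. Then both $(x_k,y_l)$ and $(x_l,y_k)$ could yield $z$, which is impossible. So there are $t$ different transcripts, whereas a $c$-bit protocol has at most $2^c$. ∎

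## 4. Normal form games

**Definition 3** *An $n\times n$* normal form game *is a pair of real $n\times n$ matrices, giving the payoffs of the row player and of the column player. The rows and the columns are their respective* pure strategies.

Each player's input is her own matrix, and we assume $n\ge3$. When all payoffs are 0 or 1, we say that a strategy *wins against* an opposing strategy if it earns its owner 1 against that strategy. Two strategies may win against each other.

### 4.1. Nash equilibrium

**Definition 4** *A* pure-strategy Nash equilibrium *is a row and a column that are best responses to each other. The function $Na$ is 1 on games that have one, and 0 on the rest. $Na_{|U}$ is its restriction to the set $U$ of games in which the column player has exactly one best response to each row.*

**Theorem 2** *$D(Na)\le n^2+1$.*

**Proof:** For each cell, the row player reports whether its row is a best response to its column. The column player then announces the answer. ∎

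**Theorem 3** *$N^0(Na)\ge n^2-2n$, already for payoffs in $\{0,1\}$.*

**Proof:** Call a 0/1 matrix *good* if every column contains a 1 and every row contains a 0. Write $\bar B$ for the entrywise complement of $B$. If $A$ and $B$ are good, then in the game $(A,\bar B)$ a best response always earns 1. Its equilibria are therefore exactly the cells with $A_{ij}>B_{ij}$. Hence $(A,\bar A)$ has none, while for $A\ne B$ at least one of $(A,\bar B)$ and $(B,\bar A)$ has one. So the games $(A,\bar A)$ with $A$ good form a fooling set.

Setting $A_{ii}=1$ and $A_{i,i+1}=0$ for all $i$ (indices modulo $n$) makes $A$ good and leaves $n^2-2n$ entries free. ∎

**Theorem 4** *$D(Na_{|U})\le n\lceil\log n\rceil+1$.*

**Proof:** The column player lists her $n$ best responses, and the row player announces the answer. ∎

**Theorem 5** *$N^0(Na_{|U})\ge\log(n!)=\Omega(n\log n)$, already for payoffs in $\{0,1\}$.*

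**Proof:** In the preceding fooling set, keep the $n!$ games in which $\bar A$ is a permutation matrix. Every game in which the column player has such a matrix belongs to $U$. ∎

### 4.2. Iterated dominance

**Definition 5** *A strategy $\mu$* strictly dominates *a pure strategy $s$ of the same player if it earns more than $s$ against every remaining opposing strategy. It* weakly dominates *$s$ if it earns at least as much against all of them, and more against at least one. An* elimination sequence *removes dominated strategies one at a time. It is* maximal *if it cannot be extended, and it* solves *the game if it leaves one row and one column.*

There are two versions of this definition: $\mu$ is either a remaining pure strategy, or a mixture of remaining pure strategies evaluated by expected payoff. **Every statement and proof in this subsection applies to both versions.** We may assume that $\mu$ puts no weight on $s$, since deleting that weight and rescaling preserves dominance.

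**Definition 6** *The function $isd$ is 1 if some elimination sequence under strict dominance solves the game, and 0 otherwise.*

**Theorem 6** *$D(isd)=O(n\log n)$.*

**Proof:** At each step, both players say whether they have a dominated strategy. If either does, the first such player names one, and it is removed. After at most $2n-2$ removals they stop, with rows $R$ and columns $C$ remaining. They output 1 exactly when $|R|=|C|=1$.

Correctness is the well-known path-independence of strict dominance (see, for example, Apt, 2004), whose proof we recall. Against $C$, each removed row is dominated by a strategy supported on rows that outlast it. By repeated substitution, every allowed strategy of the row player is matched or exceeded, on all of $C$, by an allowed strategy supported on $R$. So no row in $R$ is strictly dominated against $C$, even by a strategy of the original game. The same holds for the columns in $C$ against $R$. In any other sequence, therefore, no member of $R\cup C$ can be the first member removed. Thus the game is solvable only if $|R|=|C|=1$. ∎

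**Theorem 7** *$N^1(isd)\ge\log(n!)=\Omega(n\log n)$, already for payoffs in $\{0,1\}$.*

**Proof:** Give the row player a permutation $\pi$ of $\{1,\dots,n\}$, and the column player a permutation $\sigma$. Row $i$ wins against column $j$ exactly when $j<\pi(i)$ or $\pi(i)=n$. Column $j$ wins against row $i$ exactly when $j\ge\sigma(i)$. In particular, row $\pi^{-1}(n)$ and column $n$ win against everything. We check that the games with $\pi=\sigma$ form a fooling set.

If $\pi=\sigma$, remove row $\pi^{-1}(k)$ and then column $k$, for $k=1,\dots,n-1$. When its turn comes, each of these wins against nothing that remains, so it is strictly dominated. This solves the game.

If $\pi\ne\sigma$, take $i$ from (∗). Row $i$ and column $\sigma(i)$ win against each other, so neither can be removed before the other. Column $n$ also survives, and $\sigma(i)<n$. So the game is not solvable. ∎

Under weak dominance, different maximal sequences can have different outcomes. This is the reason for the promise in the next definition.

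**Definition 7** *The function $iwd$ is 1 if some elimination sequence under weak dominance solves the game, and 0 otherwise. $iwd_{|I}$ is its restriction to the set $I$ of games that are solved either by every maximal sequence or by none.*

**Theorem 8** *$N^1(iwd)=O(n\log n)$.*

**Proof:** The row player guesses and sends a list of $2n-2$ removals that leaves one row and one column. Each player confirms that her own strategies on the list are dominated when their turns come. ∎

**Theorem 9** *$D(iwd_{|I})=O(n\log n)$.*

**Proof:** Run the protocol of Theorem 6 with weak dominance. It produces a maximal sequence, and on $I$ any maximal sequence gives the answer. ∎

We now come to the central lower bound. Since $N^1(iwd)\ge N^1(iwd_{|I})$, it matches both of the preceding theorems.

**Theorem 10** *Let $m=\lfloor (n-1)/2\rfloor$. Then $N^1(iwd_{|I})\ge\log(m!)=\Omega(n\log n)$, already for payoffs in $\{0,1\}$.*

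**Proof:** Single out rows $r_0,\dots,r_m$ and columns $a_1,\dots,a_m,b_0,\dots,b_m$. Give the row player a permutation $\pi$ of $\{1,\dots,m\}$, and the column player a permutation $\sigma$. The wins are as follows, where $1\le i\le m$:

- Row $r_i$ wins against $b_i$, and against every $a_j$ with $j<\pi(i)$.
- Columns $a_{\sigma(i)}$ and $b_i$ each win against $r_i$.
- Row $r_0$ wins against all of $b_0,\dots,b_m$, and column $b_0$ wins against $r_0$.

All other payoffs are 0, including those in unnamed rows and columns. Each player's payoffs depend only on her own permutation. Because 1 is the largest payoff, a strategy that weakly dominates $s$ can put weight only on strategies that win wherever $s$ wins in the remaining game.

*If $\pi\ne\sigma$, no sequence solves the game.* Take $i$ with $\sigma(i)<\pi(i)$, and suppose that $r_i$, $a_{\sigma(i)}$ and $b_i$ are all still present. Row $r_i$ is the only row that wins against both of these columns, so it is not dominated. These two columns are the only ones that win against $r_i$, and they give the column player identical payoffs, so neither is dominated. Thus none of the three can be removed first, and two columns always survive.

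*If $\pi=\sigma$, every maximal sequence solves the game.* Each of $r_0$ and $b_0$ is the only strategy that wins against the other, so both always survive. At the end of a maximal sequence, therefore:

1. Every remaining column wins against some remaining row. (Otherwise $b_0$ would dominate it.)
2. Every remaining row other than $r_0$ wins against some remaining $a_j$. (Otherwise $r_0$ would dominate it, doing strictly better against $b_0$.)

By (2), no unnamed row remains. If any of $r_1,\dots,r_m$ remains, choose the remaining $r_i$ with the least $\pi(i)$. By (2), some $a_j$ with $j<\pi(i)$ remains. By (1), so does $r_{\pi^{-1}(j)}$, contradicting the choice of $i$. Hence $r_0$ is the only row left, and by (1), $b_0$ is the only column left.

All of these games thus belong to $I$, and the $m!$ games with $\pi=\sigma$ form a fooling set. ∎

As an example, here is the game for $m=2$, where $\pi$ is the identity and $\sigma$ exchanges 1 and 2. Unnamed strategies are omitted. The bold cells keep $r_2$, $a_1$ and $b_2$ in the game.

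| | $a_1$ | $a_2$ | $b_0$ | $b_1$ | $b_2$ |
|---|---|---|---|---|---|
| $r_0$ | 0, 0 | 0, 0 | 1, 1 | 1, 0 | 1, 0 |
| $r_1$ | 0, 0 | 0, 1 | 0, 0 | 1, 1 | 0, 0 |
| $r_2$ | **1, 1** | 0, 0 | 0, 0 | 0, 0 | **1, 1** |

## 5. Extensive form games

**Definition 8** *An* extensive form game *(of perfect information) is a rooted tree with $n$ nodes, in which each internal node belongs to player 1 or player 2 and each leaf carries a real payoff for each player. Player 1 owns the root.*

The tree and the ownership of its nodes are public. A player's input is her own list of payoffs.

### 5.1. Backwards induction

Let $E$ be the set of games in which each player's payoffs at the leaves are all distinct.

**Definition 9** *For a game in $E$,* backwards induction *processes the internal nodes from the bottom up. At each node it selects the child that is best for the node's owner, given the selections below. The function $b_{|E}$ is 1 if the leftmost child is selected at the root, and 0 otherwise.*

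**Theorem 11** *$D(b_{|E})\le n-1$.*

**Proof:** From the bottom up, the owner of each node announces her selection, using one bit per child. She can compute it from her own payoffs and the earlier announcements. ∎

**Theorem 12** *For $n\ge5$, $N^1(b_{|E})\ge\lfloor (n-2)/3\rfloor$, already for trees of depth 2.*

**Proof:** Let $m=\lfloor (n-2)/3\rfloor$, and give players 1 and 2 vectors $x,y\in\{-1,1\}^m$, respectively. The leftmost child of the root is a leaf paying 0 to both. The root also has children $v_1,\dots,v_m$, owned by player 2. For each $s\in\{-1,1\}$, node $v_i$ has a leaf paying $-i\,s\,x_i$ to player 1 and $i\,s\,y_i$ to player 2. To reach exactly $n$ nodes, attach up to two more leaves to the root, paying both players $-(m+1)$ and $-(m+2)$, respectively. The game belongs to $E$.

At $v_i$, player 2 selects $s=y_i$. This gives player 1 the payoff $-i$ if $x_i=y_i$, and $i$ otherwise. So player 1 selects the leftmost child exactly when $x=y$, and the $2^m$ games with $x=y$ form a fooling set. ∎

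Theorems 2–12 together prove the Main Theorem.

## 6. Conclusions and future research

We reproved all of the bounds of Conitzer and Sandholm (2004), under all of their restrictions on the games. The two dominance lower bounds now rest on the same fact: if two rankings differ, some row is ranked lower by the column player than by the row player. Under strict dominance, that row and one column protect each other. Under weak dominance, one additional column is enough.

Two questions are not addressed by these arguments. One is the deterministic complexity of iterated weak dominance without the promise $I$. The other is the complexity of iterated dominance for randomized protocols that may err. Our hard instances for dominance amount to equality tests, which such protocols perform cheaply, so a comparable lower bound would require different games.

## References

Apt, K. R. (2004). Uniform proofs of order independence for various strategy elimination procedures. *Contributions to Theoretical Economics*, *4*(1).

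Babichenko, Y., & Rubinstein, A. (2016). Communication complexity of approximate Nash equilibria. arXiv:1608.06580.

Conitzer, V., & Sandholm, T. (2004). Communication complexity as a lower bound for learning in games. *International Conference on Machine Learning (ICML)*.

Conitzer, V., & Sandholm, T. (2005). Complexity of (iterated) dominance. *ACM Conference on Electronic Commerce (EC)*.

Gilboa, I., Kalai, E., & Zemel, E. (1993). The complexity of eliminating dominated strategies. *Mathematics of Operations Research*, *18*, 553–565.

Göös, M., & Rubinstein, A. (2018). Near-optimal communication lower bounds for approximate Nash equilibria. arXiv:1805.06387.

Hart, S., & Mansour, Y. (2007). The communication complexity of uncoupled Nash equilibrium procedures. *ACM Symposium on Theory of Computing (STOC)*.

Kushilevitz, E., & Nisan, N. (1997). *Communication complexity*. Cambridge University Press.

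Pauly, A. (2009). The complexity of iterated strategy elimination. arXiv:0910.5107.

Yao, A. C. (1979). Some complexity questions related to distributive computing. *ACM Symposium on Theory of Computing (STOC)* (pp. 209–213).
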